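# A Short Proof of the Efficiency Bound for Inversion-Free Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Inversion-free estimating equations allow the covariance parameters of a zero-mean Gaussian process to be estimated without linear solves. Anitescu, Chen, and Stein proved that their Godambe information is at least $\kappa^{-2}$ times the Fisher information, where $\kappa$ is the condition number of the covariance matrix. We give a short, self-contained proof under the same assumptions: the covariance matrix is positive definite and twice differentiable in the parameters, and the Godambe matrix is defined. The proof compares the score directly with a multiple of the estimating function, so neither information matrix has to be computed. It consists of one completed square and one scalar estimate. It also replaces $\kappa^{-2}$ by $4\kappa^2/(1+\kappa^2)^2$, which is the best factor depending on $\kappa$ alone.

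## 1 Introduction

Gaussian process models are standard in spatial statistics and machine learning, and fitting one usually means estimating covariance parameters. Let $\boldsymbol y\sim N(\mathbf 0,K(\boldsymbol\theta))$, where $K=K(\boldsymbol\theta)$ is an $n\times n$ positive definite matrix and $\boldsymbol\theta\in\mathbb R^p$. With $K_i=\partial K/\partial\theta_i$, the gradient of the loglikelihood, or score, has components

$$
s_i=\tfrac12\,\boldsymbol y^TK^{-1}K_iK^{-1}\boldsymbol y-\tfrac12\operatorname{tr}(K^{-1}K_i),\qquad i=1,\dots,p. \tag{1}
$$

The inverses make (1) expensive when $n$ is large.

One remedy is to randomize the trace. Stein *et al.* (2013) bounded the resulting loss of information in terms of $\kappa=\operatorname{cond}(K)$, but that method still requires linear solves. Anitescu *et al.* (2017) removed the inverses altogether and proved that at least a fraction $\kappa^{-2}$ of the Fisher information is retained. Keshavarz *et al.* (2016) established consistency and asymptotic normality of this estimator for stationary fields on perturbed lattices, and Keshavarz *et al.* (2018) studied a localized version.

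The only proof of the $\kappa^{-2}$ bound that we know in the literature is the original one. It expresses three $p\times p$ matrices as traces, compares them in pairs, and inverts one of the comparisons. In this work, we compare the random vectors instead. In an eigenbasis of $K$, the score and the inversion-free estimating function are sums of the same uncorrelated terms, up to factors controlled by $\kappa$. The bound follows from this observation.

The tools are classical. Measuring an estimating function by how well it predicts the score belongs to the theory of Godambe (1960) and Bhapkar (1972); see Heyde (1997). The scaling that we use is the optimal step of Richardson's iteration (Saad, 2003). The resulting constant is that of Kantorovich (1948), familiar from the efficiency of least squares (Watson, 1955), and its relation to optimal scaling is known (Gustafson, 2002). Our contribution is to apply these ideas directly to the inversion-free equations. The proof invokes no theorem from these works.

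In §2 we state the result. In §3 we compare the proof with other routes, and in §4 we examine the tightness of the bound. The complete proof is in Appendix A.

## 2 Estimating Equations

The inversion-free equations are $\boldsymbol g(\boldsymbol\theta)=\mathbf 0$, where

$$
g_i=\boldsymbol y^TK_i\boldsymbol y-\operatorname{tr}(K_iK),\qquad i=1,\dots,p. \tag{2}
$$

Both $\boldsymbol s$ and $\boldsymbol g$ have mean zero, and $\boldsymbol g$ is the gradient of $h(\boldsymbol\theta)=\boldsymbol y^TK\boldsymbol y-\frac12\operatorname{tr}(K^2)$. Define

$$
\mathcal I=\operatorname{cov}(\boldsymbol s),\qquad
\Lambda=\mathbb E[\nabla_{\boldsymbol\theta}\boldsymbol g],\qquad
\Gamma=\operatorname{cov}(\boldsymbol g),\qquad
\mathcal E=\Lambda\Gamma^{-1}\Lambda .
$$

Thus $\mathcal I$ is the Fisher information matrix and $\mathcal E$ is the Godambe information matrix. The matrix $\Lambda$ is symmetric because it is the expected Hessian of $h$. We write $\sigma_m$ and $\sigma_M$ for the smallest and largest eigenvalues of $K$, so that $\kappa=\sigma_M/\sigma_m$, and $\succeq$ for the positive semidefinite ordering.

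**Theorem 1.** *Suppose that $K$ is positive definite and twice differentiable near $\boldsymbol\theta$, and that $\Gamma$ is nonsingular. Then*

$$
\mathcal E\;\succeq\;\frac{4\kappa^2}{(1+\kappa^2)^2}\,\mathcal I\;\succeq\;\frac1{\kappa^2}\,\mathcal I. \tag{3}
$$

*Proof.* See Appendix A. □

The inequality between the outer terms is Theorem 1 of Anitescu *et al.* (2017). Our hypotheses are implicit there, since they are what the definition of $\mathcal E$ requires. There is no restriction on $n$ or $p$, and the matrices $K_i$ need not commute with $K$ or with each other.

## 3 Considerations on the Proof

**The original argument.** Anitescu *et al.* (2017) use four lemmas:

- formulas for $\Lambda$ and $\Gamma$, the latter from the covariance formula for Gaussian quadratic forms;
- a trace inequality;
- the comparison $\Gamma\preceq2\sigma_M^2(-\Lambda)$, which is then inverted by using the fact that inversion reverses the semidefinite order;
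- the comparison $\mathcal I\preceq(-\Lambda)/(2\sigma_m^2)$, based on the trace formula for $\mathcal I$.

**The route through least squares.** Let $X$ have columns $\operatorname{vec}(K_i)$, and let $W=K\otimes K$. The three trace formulas become

$$
-\Lambda=X^TX,\qquad \Gamma=2X^TWX,\qquad \mathcal I=\tfrac12X^TW^{-1}X .
$$

This notation condenses the original argument, although the three formulas, the two comparisons, and the inversion all remain. It also identifies (3) as a comparison of ordinary and generalized least squares. The first inequality of (3) can therefore be obtained from these formulas and the matrix Kantorovich inequality of Marshall and Olkin (1990), and we claim no new matrix inequality. That route delegates the main estimate to the cited result.

**The present argument.** Appendix A uses none of the three formulas, no trace inequality, no inversion of an ordering, and no Kantorovich inequality. It evaluates no variance. Its one additional ingredient is the identity $\operatorname{cov}(\boldsymbol g,\boldsymbol s)=-\Lambda$, which comes from differentiating $\mathbb E\boldsymbol g=\mathbf 0$ and also underlies the usual upper bound $\mathcal E\preceq\mathcal I$. The eigenvalues $\lambda_j$ of $K$ are estimated only once, through $\sigma_m^2\le\lambda_j\lambda_k\le\sigma_M^2$.

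## 4 Examples

### 4.1 Example Attaining the Bound

Fix $\kappa\ge1$ and take $K(\theta)=\operatorname{diag}(1+\theta,\kappa+\theta)$ at $\theta=0$. Then

$$
g=(y_1^2-1)+(y_2^2-\kappa),\qquad s=\frac{y_1^2-1}{2}+\frac{y_2^2-\kappa}{2\kappa^2}.
$$

The variables $y_1^2$ and $y_2^2$ are independent, with variances $2$ and $2\kappa^2$. Hence $\Gamma=2(1+\kappa^2)$ and $\mathcal I=(1+\kappa^2)/(2\kappa^2)$. Differentiating (2) gives $\Lambda=-2$, so

$$
\frac{\mathcal E}{\mathcal I}=\frac{4\kappa^2}{(1+\kappa^2)^2}.
$$

The first factor in (3) thus cannot be increased for any value of $\kappa$.

### 4.2 Example with Sparse Covariance

Anitescu *et al.* (2017, §4.1) consider a linear combination of the identity and the one-dimensional discrete Laplacian. For $n=20{,}000$, Table 2 of their preprint reports $\kappa=3.6667$ and the value $1.7774$ for the square root of the spectral radius of $\mathcal E^{-1}\mathcal I$. Their theorem bounds this quantity by $\kappa=3.6667$. Theorem 1 bounds it by $(\kappa+\kappa^{-1})/2\approx1.97$, about 11% above the reported value.

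## 5 Conclusions

The efficiency bound for the inversion-free equations has a direct explanation. A multiple of the estimating function approximates the score, in every direction of parameter space, with relative root mean square error at most $(\kappa^2-1)/(\kappa^2+1)$. The fraction of information lost is at most the square of this number. The bound is optimal among those depending only on $\kappa$, although particular models can be considerably more efficient.

## References

Anitescu, M., Chen, J., and Stein, M. L. (2017). An inversion-free estimating equations approach for Gaussian process models. *Journal of Computational and Graphical Statistics*, **26**, 98–107. Numbering follows Preprint ANL/MCS-P5078-0214, version of November 29, 2015.

Bhapkar, V. P. (1972). On a measure of efficiency of an estimating equation. *Sankhyā A*, **34**, 467–472.

Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. *Annals of Mathematical Statistics*, **31**, 1208–1211.

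Gustafson, K. (2002). Operator trigonometry of statistics and econometrics. *Linear Algebra and Its Applications*, **354**, 141–158.

Heyde, C. C. (1997). *Quasi-likelihood and its application*. Springer.

Kantorovich, L. V. (1948). Functional analysis and applied mathematics (in Russian). *Uspekhi Matematicheskikh Nauk*, **3**, 89–185.

Keshavarz, H., Scott, C., and Nguyen, X. (2016). On the consistency of inversion-free parameter estimation for Gaussian random fields. arXiv:1601.03822.

Keshavarz, H., Nguyen, X., and Scott, C. (2018). Local inversion-free estimation of spatial Gaussian processes. arXiv:1811.12602.

Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae*, **40**, 89–93.

Saad, Y. (2003). *Iterative methods for sparse linear systems*, 2nd edition. SIAM.

Stein, M. L., Chen, J., and Anitescu, M. (2013). Stochastic approximation of score functions for Gaussian processes. *Annals of Applied Statistics*, **7**(2), 1162–1191.

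Watson, G. S. (1955). Serial correlation in regression analysis. I. *Biometrika*, **42**, 327–341.

## Appendix

## A Proof of Theorem 1

*Proof.* Differentiating $\mathbb E_{\boldsymbol\theta}[\boldsymbol g(\boldsymbol\theta)]=\mathbf 0$ gives $\operatorname{cov}(\boldsymbol g,\boldsymbol s)=-\Lambda$. (Since $\boldsymbol g$ is a polynomial in $\boldsymbol y$ with differentiable coefficients, this needs only the product rule and differentiation of Gaussian moments under the integral sign.) Completing the square, we have for every real $c$

$$
\operatorname{cov}(\boldsymbol s-c\boldsymbol g)
=\mathcal I+2c\Lambda+c^2\Gamma
=\mathcal I-\mathcal E+(\Lambda+c\Gamma)\Gamma^{-1}(\Lambda+c\Gamma)
\succeq\mathcal I-\mathcal E. \tag{4}
$$

A fixed orthogonal change of coordinates leaves (1) and (2) unchanged, so we may assume that $K=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ at the given $\boldsymbol\theta$. The $y_j$ are then independent, and the centered products $w_{jk}=y_jy_k-\mathbb E[y_jy_k]$, $j\le k$, are uncorrelated. Indeed, if two distinct pairs of indices are disjoint, their $w$'s are independent. If they overlap, some index $r$ occurs exactly once, and the product of their $w$'s is $y_r$ times a function of the other coordinates, which has mean zero.

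Fix $\boldsymbol u\in\mathbb R^p$ and write $\sum_iu_iK_i=(a_{jk})$. By (1) and (2),

$$
\boldsymbol u^T\boldsymbol s=\sum_{j,k}\frac{a_{jk}w_{jk}}{2\lambda_j\lambda_k},\qquad
\boldsymbol u^T\boldsymbol g=\sum_{j,k}a_{jk}w_{jk}.
$$

Merging the terms $(j,k)$ and $(k,j)$, we obtain $\boldsymbol u^T\boldsymbol s=\sum_{j\le k}Z_{jk}$ and $\boldsymbol u^T\boldsymbol g=\sum_{j\le k}2\lambda_j\lambda_kZ_{jk}$, where each $Z_{jk}$ is a multiple of $w_{jk}$.

Take $c=1/(\sigma_m^2+\sigma_M^2)$. Because $\sigma_m^2\le\lambda_j\lambda_k\le\sigma_M^2$, we have $|1-2c\lambda_j\lambda_k|\le\rho:=(\kappa^2-1)/(\kappa^2+1)$. Thus, by (4),

$$
\boldsymbol u^T(\mathcal I-\mathcal E)\boldsymbol u
\le\operatorname{var}(\boldsymbol u^T\boldsymbol s-c\,\boldsymbol u^T\boldsymbol g)
=\sum_{j\le k}(1-2c\lambda_j\lambda_k)^2\operatorname{var}(Z_{jk})
\le\rho^2\,\boldsymbol u^T\mathcal I\boldsymbol u .
$$

Hence $\mathcal E\succeq(1-\rho^2)\mathcal I$. Finally, $1-\rho^2=4\kappa^2/(1+\kappa^2)^2\ge\kappa^{-2}$, since $1+\kappa^2\le2\kappa^2$. □
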